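# Limits of Succinct Variational Inference in Log-supermodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much variational inference in log-supermodular models can gain from approximations that are not factorized. Djolonga and Krause showed that the L-Field method finds the factorized distribution closest to the model in the Rényi divergence of infinite order. On $n$ variables its error is at most $n\log 2$. We prove that no family of distributions with subexponential descriptions improves this guarantee by a constant fraction, even with unlimited computation. The same sharp bound holds for every Rényi order above one. For models with disjoint factors of size $r$, an improvement requires $e^{\Omega(r)}$ bits per variable, which is tight. The proof constructs a non-negative submodular function that nearly vanishes on exponentially many dense random sets, while keeping the typical values and the free energy of a prescribed concave cardinality potential. Finally, we show that a vanishing improvement is possible: $O(n\log n)$ bits lower the worst-case error by $\Omega(n/\log n)$.

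## 1 Introduction

Variational inference replaces a complicated distribution by one that can be written down. When a factorized approximation is too crude, the usual remedy is to enlarge the family, for instance to trees, mixtures or networks with latent variables. It is natural to expect that a sufficiently expressive family will have a better guarantee.

We study this expectation for *log-supermodular* models, the distributions $P(S)\propto e^{-F(S)}$ over subsets of an $n$-element set with $F$ submodular. The L-Field method (Djolonga & Krause, 2014) approximates such a model through the best modular lower bound on $F$. Djolonga & Krause (2015) proved that it amounts to one minimum norm computation, and that it minimizes the Rényi divergence $D_\infty(P\|Q)$ over factorized $Q$. Its cost is polynomial in the size of the factors, but its error can reach $(1-o(1))n\log 2$. The obvious bad example puts nearly all its mass on the empty set and the full set, and a mixture of two factorized distributions repairs it. Our question is whether some succinct family repairs, even partly, all bad examples.

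**Related work.** Lower bounds for approximating a submodular function from queries hide a set or a partition in a symmetric function (Goemans et al., 2009; Svitkina & Fleischer, 2011; Vondrák, 2013). These instances have short descriptions, so they do not limit what a succinct family can express. Jain et al. (2018) prove linear lower bounds on the KL error for families closed under products and conditioning, with a constant that depends on the family.

The closest result to ours is due to Balcan & Harvey (2018), who construct matroids with low rank on superpolynomially many sets and deduce that submodular functions have no small sketches. Their sets must have small overlaps, and so are sparse. Sparse sets cannot witness an error near $n\log2$, because one factorized distribution gives all of them probability exponentially larger than $2^{-n}$. We need sets of density one half, and we must also control the partition function. We start from Reed–Muller rank functions. Chekuri et al. (2026) have used the fact that the associated connectivity function is small on supports of low-degree polynomials, in a lower bound for submodular maximization. Those sets have a short joint description, and our main task is to transfer the phenomenon to unstructured ones.

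On the algorithmic side, perturb-and-MAP tightens the L-Field bound on the partition function (Shpakova & Bach, 2016). Liu & Yin (2026) count and sample in time $\exp(\tilde O(n^{1/3}))$, given an evaluator for the model. These methods return a number or keep consulting $F$. Our bounds concern approximations that stand in for the model.

**Our contributions.** First, we determine the best worst-case error of families with subexponential descriptions. It is $(1-o(1))n\log 2$, so L-Field is minimax optimal to leading order. We also show that any constant-fraction improvement must be exponential in the factor size. Second, we show that the obstruction occurs at every error level: each concave cardinality potential has a look-alike on which L-Field is essentially the best succinct approximation. Both results come from a new construction of submodular functions. Third, we prove that the $o(1)$ term is $\Omega(1/\log n)$, already for descriptions of length $O(n\log n)$.

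## 2 Background: Log-supermodular models and L-Field

Let $|V|=n$. A function $F:2^V\to\mathbb R$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$. Repeated application gives the *uncrossing inequality*

$$\sum_{i=1}^N F(S_i)\ \ge\ \sum_{j=0}^{N-1}F\big(\{v: v\text{ lies in more than } j\text{ of the }S_i\}\big).\tag{1}$$

Logarithms are natural, $h$ is the binary entropy, and $\mathrm{kl}(z\|p)$ is the binary relative entropy.

**Divergences.** The Rényi divergences of order $1<\alpha<\infty$ and of infinite order are

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_S P(S)^\alpha Q(S)^{1-\alpha},\qquad D_\infty(P\|Q)=\log\max_S\frac{P(S)}{Q(S)}.$$

The latter governs all bounds obtained by pointwise domination. If $G\le F$ is any function and $Q\propto e^{-G}$, then $\log\sum_S e^{-G(S)}$ exceeds the true log-partition function by at least $D_\infty(P\|Q)$.

**L-Field.** For $F(\emptyset)=0$, the base polytope $B(F)$ consists of the vectors $s\in\mathbb R^V$ such that $s(S):=\sum_{v\in S}s_v\le F(S)$ for all $S$, with equality at $V$.

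**Theorem 1** (Djolonga & Krause, 2015). *L-Field returns $Q\propto e^{-s(S)}$, where $s$ is the minimum norm point of $B(F)$. This $Q$ minimizes $D_\infty(P\|Q)$ among positive factorized distributions.*

We call this minimum the *error* of L-Field. Comparison with the uniform distribution shows that it is at most $n\log2$.

**Examples.** Call a submodular function an *interaction* if it is non-negative and vanishes on the empty set and the ground set. Fix $p\in(0,1)$, and write $\pi$ for the law of independent Bernoulli$(p)$ bits on any finite index set. An interaction $F$ defines the log-supermodular model

$$P(S)=\pi(S)e^{-F(S)}\big/\,\mathbb E_\pi e^{-F}.\tag{2}$$

Its energy is $F(S)+\theta|S|$ with $\theta=\log\frac{1-p}{p}$. The vector $\theta\mathbf 1$ lies in the base polytope of this energy, and is the shortest vector with its coordinate sum. Hence L-Field returns $\pi$, with error $-\log\mathbb E_\pi e^{-F}$.

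A *profile* is a continuous concave function $\phi$ on $[0,1]$ with $\phi(0)=\phi(1)=0$. The interactions $n\phi(|S|/n)$ are of the kind used by Djolonga & Krause (2015) for superpixels. On them L-Field has error $(\Delta+o(1))n$, where

$$\Delta=\min_{0\le z\le1}\ \phi(z)+\mathrm{kl}(z\|p).$$

The choice $\phi=h$, $p=1/2$ gives $\Delta=\log2$.

## 3 Optimality of L-Field among succinct approximations

We restrict only the size of the variational family.

**Definition 1.** A family $\mathcal Q$ of distributions on $2^V$ has *complexity at most $L$* if, for every $t:2^V\to\mathbb R$, at most $2^L$ distinct collections $\{S:Q(S)\ge t(S)\}$ arise as $Q$ ranges over $\mathcal Q$.

Any family described by $L$ bits qualifies, however the bits are decoded. Real parameters are also allowed. Suppose that each $Q(S)$ is a ratio of polynomials of degree at most $d$ in $k$ parameters, with positive denominator. The bound of Warren (1968) on sign patterns then gives complexity $O(k(n+\log d))$, and a choice among $2^b$ structures adds $b$. This covers mixtures, Bayesian networks, Markov random fields with discrete latent variables, and sum-product networks.

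Our main result is the following.

**Theorem 2.** *For every $\varepsilon>0$ there are $c,r_0>0$ with the following property. Partition $V$ into blocks of equal size $r\ge r_0$, and let $\mathcal Q$ have complexity at most $ne^{cr}$. Then there is a log-supermodular $P$, with one factor per block, such that for all $Q\in\mathcal Q$ and $\alpha\in(1,\infty]$,*

$$D_\alpha(P\|Q)\ \ge\ \Big(\log 2-\frac{\alpha}{\alpha-1}\,\varepsilon\Big)n.$$

*The fraction is read as $1$ when $\alpha=\infty$.*

All proofs are in the appendix. The theorem applies in particular to any deterministic scheme that assembles $Q$ from messages sent by the factors. To beat the guarantee of L-Field by a constant fraction, the messages must be exponentially long in the factor size.

Exponential length is also sufficient. In each block, store the joint marginal of $j$ variables, rounded up to multiples of $2^{-j}$. The entries sum to at most $2$, so the table takes $3\cdot2^j$ bits in unary. Normalize it and make the other variables uniform. The error is then at most $(r-j+1)\log2$ per block. Taking $r=n$ gives an exact threshold.

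**Corollary 1.** *Let $\mathrm{Err}(n,L)$ be the infimum of $\sup_P\inf_{Q\in\mathcal Q}D_\infty(P\|Q)$ over families of complexity at most $L=L(n)\ge1$, where $P$ ranges over log-supermodular models. Then $\mathrm{Err}(n,L)=(1-o(1))n\log2$ if and only if $L=e^{o(n)}$.*

One might hope that richer families help as soon as the error of L-Field is below its maximum. The next result shows that they need not.

**Theorem 3.** *For every profile $\phi$, every $p\in(0,1)$ and every $\varepsilon>0$, there are $c,r_0>0$ with the following property. For blocks and $\mathcal Q$ as in Theorem 2, some model of the form (2), with one factor per block, satisfies*

$$|D_\infty(P\|\pi)-\Delta n|\le\varepsilon n\qquad\text{and}\qquad \inf_{Q\in\mathcal Q}D_\infty(P\|Q)\ge D_\infty(P\|\pi)-\varepsilon n.$$

## 4 Planting exponentially many dense sets

In a model of the form (2), L-Field bounds the interaction from below by zero. For $n\phi(|S|/n)$ this is wasteful on all sets except the very small and the very large. We modify the interaction so that the bound is nearly tight on more random sets than a succinct approximation can remember.

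**Theorem 4.** *For every profile $\phi$, every $p\in(0,1)$ and every $\varepsilon>0$, there are $c,r_0>0$ with the following property. Let $|W|=r\ge r_0$ and $M=\lfloor e^{cr}\rfloor$, and draw $R_1,\dots,R_M\subseteq W$ independently from $\pi$. With probability at least $1/2$ there is an interaction $F$ on $W$ such that:*

1. *$F(R_k)\le\varepsilon r$ for every $k$.*
2. *For every $m$, all but an $e^{-cr}$ fraction of the sets $S$ of size $m$ satisfy $|F(S)-r\phi(m/r)|\le\varepsilon r$.*
3. *$|\log\mathbb E_\pi e^{-F}+\Delta r|\le\varepsilon r$.*

The planted sets cannot be treated separately, because submodularity forces $F$ to be small on their unions and intersections too. We organize these constraints with a gadget of constant size. We identify the gadget with its multilinear extension.

**Lemma 1.** *For $\phi,p,\varepsilon$ as above there are $q\ge4$, an interaction $\Psi$ on $[q]$, and a random vector $Y\in\{0,1\}^q$ with 4-wise independent Bernoulli$(p)$ coordinates, such that, with $g(z)=\Psi(z,\dots,z)$:*

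- *(a) $|g(z)-\phi(z)|\le\varepsilon$ on $[0,1]$.*
- *(b) $\Psi(z_1,\dots,z_q)\ge\frac1q\sum_a g(z_a)$ on $[0,1]^q$.*
- *(c) $\mathbb E\Psi(Y)\le\varepsilon$.*

Any bounded number of the $R_k$ cut $W$ into cells. Applying $\Psi$ to the densities of $S$ in $q$ suitably correlated cells plants those few sets. This step follows the dictatorship tests of Austrin & Mossel (2009), which Austrin (2010) applied to submodular maximization.

It breaks down for more than $O(\log r)$ sets, when most cells are empty. However, each $S$ correlates with only a bounded number of low-order products of the planted sets. We therefore let $S$ select the sets that are relevant to it, and glue the resulting functions together. The heart of the proof is that gluing changes *every* second derivative by very little, uniformly in $M$. A small concave term then restores submodularity, as in Vondrák (2013).

## 5 The gain that remains possible

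Succinct families do achieve something, and the loss $\varepsilon n$ in Theorem 2 cannot be replaced by $o(n/\log n)$.

**Theorem 5.** *There are an absolute constant $c>0$ and, for all large $n$, a family $\mathcal Q$ described by $O(n\log n)$ bits, such that every log-supermodular $P$ has some $Q\in\mathcal Q$ with*

$$D_\infty(P\|Q)\le n\log2-cn/\log n.$$

Each member is an equal mixture of the uniform distribution with either a factorized distribution or a model with cardinality potentials on disjoint regions. The proof adapts an argument of Razborov (1992) on submodular complexity measures. It shows that a few likely sets cannot cut $V$ into many cells. We do not claim that $Q$ can be found efficiently.

## 6 Conclusion

We have shown that, in the divergence it minimizes, L-Field has the best worst-case guarantee to leading order among all approximations of subexponential size. The reason is that its modular bound can be nearly tight on exponentially many unrelated configurations.

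Our constants $c$ are extremely small, so the results are asymptotic. They do not cover the KL divergence, or the estimation of marginals and partition functions by other means. For descriptions of polynomial length, the best gain lies between $\Omega(n/\log n)$ and $o(n)$, and its exact order remains open.

## A Theory of the planted interaction

### A.1 The Reed–Muller gadget

We use the following theorem of Friedgut & Kalai (1996). Suppose that an increasing event on $N$ bits is invariant under a transitive permutation group, and let $0<\gamma<1/2$. Then the biases at which its probability lies in $[\gamma,1-\gamma]$ form an interval of length $O(\log(1/\gamma)/\log N)$. Its application in part (a) is the argument of Kudekar et al. (2017). The rank estimate in part (c) is of the kind used by Chekuri et al. (2026).

*Proof of Lemma 1.* Let $q=2^d$ and identify $[q]$ with $\mathbb F_2^d$. Let $C_m$ be the space of functions $\mathbb F_2^d\to\mathbb F_2$ of degree at most $m$, with $C_m=0$ for $m<0$. Let $\mathrm{rk}_m(S)$ be the dimension of its restriction to $S$. Put

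$$\sigma_m=\frac{\dim C_m}{q},\qquad \Psi_m(S)=\frac{\mathrm{rk}_m(S)-\sigma_m|S|}{q},\qquad g_m(z)=\Psi_m(z,\dots,z).$$

The function $\Psi_m$ is submodular and translation invariant. It vanishes on $\emptyset$ and $[q]$, and changes by at most $1/q$ per element. Also $\sigma_m-\sigma_{m-1}=2^{-d}\binom dm\le d^{-1/2}$.

*Part (b).* Let $U_a$ be independent and uniform on $[0,1]$. For $b\in\mathbb F_2^d$ put $S_b=\{a:U_a\le z_{a+b}\}$ and $T_b=\{a:U_a\le z_b\}$. The $T_b$ form a chain, and each $a$ lies in as many $T_b$ as $S_b$. By (1), $\sum_b\Psi_m(S_b)\ge\sum_b\Psi_m(T_b)$. Taking expectations proves (b) for $\Psi_m$, and hence for non-negative combinations of the $\Psi_m$. At Boolean points it gives $\Psi_m\ge0$, so these are interactions.

*Part (a).* Let $e(z)$ be the probability that $\mathrm{rk}_m(S\cup\{0\})=\mathrm{rk}_m(S)$, when $S$ contains each non-zero point independently with probability $z$. By translation invariance, $g_m'=1-\sigma_m-e$, and so $\int_0^1e=1-\sigma_m$.

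The event is increasing and invariant under $GL_d(\mathbb F_2)$, which is transitive on the non-zero points. Hence, as $d\to\infty$, the function $e$ is within $o(1)$ in $L_1$ of a step from $0$ to $1$. The integral locates the step at $\sigma_m+o(1)$. Uniformly in $m$ and $z$, it follows that

$$g_m(z)=\min(z,\sigma_m)-\sigma_mz+o(1).$$

A fine piecewise linear interpolation of $\phi$ is within $\varepsilon/2$ of $\phi$. It is a finite sum $\sum_i\lambda_i(\min(z,z_i)-z_iz)$ with $\lambda_i\ge0$. Choose $m_i$ with $|\sigma_{m_i}-z_i|\le d^{-1/2}$. Then $\Psi=\sum_i\lambda_i\Psi_{m_i}$ satisfies (a) for large $d$.

*Part (c).* Draw $t$ independent uniform elements of $C_3$, and read their values at $a$ as the binary digits of $N_a\in\{0,\dots,2^t-1\}$. The $N_a$ are uniform and 4-wise independent, because a product of three affine functions isolates any one of four given points. Put $Y_a=\mathbf 1[N_a+U_a\le2^tp]$. These are 4-wise independent Bernoulli$(p)$ variables.

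The set $S=\{a:N_a<\lfloor2^tp\rfloor\}$ differs from $Y$ in at most $2^{-t}q$ points on average, and its indicator has degree at most $3t$. The kernel of the restriction of $C_m$ to $S$ therefore contains $\mathbf 1_{\bar S}\cdot C_{m-3t}$. This space has dimension $\mathrm{rk}_{m-3t}(\bar S)\ge\sigma_{m-3t}|\bar S|$. Thus

$$\Psi_m(S)\le(\sigma_m-\sigma_{m-3t})|\bar S|/q\le3t/\sqrt d.$$

We get $\mathbb E\Psi(Y)\le(2^{-t}+3t/\sqrt d)\sum_i\lambda_i$. Choose $t$ large, and then $d$ large. ∎

### A.2 Two dimension-free estimates

Let $\chi(b)=(b-p)/\sqrt{p(1-p)}$ and $\chi_A(y)=\prod_{k\in A}\chi(y_k)$. These functions are orthonormal under $\pi$. Put $\Lambda=\max(|\chi(0)|,|\chi(1)|)\ge1$ and $\beta=2^{-q-1}$. Call a tuple of sets a *double cover* if no index lies in exactly one of them. The first estimate is a variant of the inequality of Finner (1992).

**Lemma 2.** *Let $J$ be finite, $s\le q$, and $u_1,\dots,u_s:2^J\to\mathbb R_{\ge0}$. Then*

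$$\sum_{\text{double covers }(A_1,\dots,A_s)}\beta^{|A_1\cup\dots\cup A_s|}\prod_a u_a(A_a)\ \le\ \prod_a\|u_a\|_2.$$

*Proof.* We may assume that $s\ge1$ and that all the norms equal $1$. We use induction on $|J|$, the empty case being trivial. Fix $k\in J$. Let $x_a$ and $y_a$ be the norms of $u_a$ on the sets that omit and contain $k$, respectively, and let $y=\max_ay_a$. Split the sum according to $T=\{a:k\in A_a\}$. By induction it is at most

$$\prod_ax_a+\beta\sum_{|T|\ge2}\prod_{a\in T}y_a\prod_{a\notin T}x_a\ \le\ \sqrt{1-y^2}+\beta2^sy^2\ \le\ 1.\qquad∎$$

For $m:2^J\to\mathbb R$ define

$$m^\circ(B)=\sum_{I\subseteq B}(-1)^{|B\setminus I|}m(I),\qquad \bar m(\lambda)=\sum_{B\subseteq J}\lambda^{|B|}m^\circ(B).$$

For $\lambda\in[0,1]$, the value $\bar m(\lambda)$ is the mean of $m(I)$ over a *$\lambda$-random* set $I$, which contains each index independently with probability $\lambda$. Call $m$ *admissible* if

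$$m(I)=\mathbb E\prod_{a=1}^s\Big(\sum_{A\subseteq I}t_A\chi_A(Y_a)\Big),\qquad Y_a=(Y_a^k)_{k\in J},$$

where $0\le s\le q$ and the following two conditions hold.

- The vectors $Y^k\in\{0,1\}^s$ are independent, and each coordinate is Bernoulli$(p)$. The vectors need not be identically distributed.
- The function $f=\sum_{A\subseteq J}t_A\chi_A$ satisfies $|f|\le2$ on $\{0,1\}^J$.

**Lemma 3.** *For all $\rho\in(0,1)$ and $\gamma>0$ there are $\ell\ge1$ and reals $\tau_0,\dots,\tau_\ell$, depending only on $p,q,\rho,\gamma$, such that every admissible $m$ satisfies*

$$\Big|\bar m(\rho)-\sum_{|B|\le\ell}\tau_{|B|}m^\circ(B)\Big|\le\gamma.$$

*Proof.* Let $I$ be $\lambda$-random, with $0\le\lambda\le\rho$. Fix the coordinates $k\in I$ of $f$ to the values $Y_a^k$. Let $t_{a,A}$, for $A\subseteq J\setminus I$, be the coefficients of the resulting function in the basis $\chi_A$. By Parseval's identity, $\sum_At_{a,A}^2\le4$. Adding to $I$ a $\delta$-random subset of $J\setminus I$ and expanding the product gives

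$$\bar m(\lambda+(1-\lambda)\delta)=\mathbb E\sum_{A_1,\dots,A_s\subseteq J\setminus I}\delta^{|\bigcup_aA_a|}\,\kappa(A_1,\dots,A_s)\prod_at_{a,A_a}.$$

Here the expectation is over $I$ and $(Y^k)_{k\in I}$, and $\kappa=\mathbb E\prod_a\chi_{A_a}(Y_a)$. The coefficient $\kappa$ vanishes except on double covers, and $|\kappa|\le\Lambda^{q|\bigcup_aA_a|}$.

Both sides are polynomials in $\delta$, so the identity holds for complex $\delta$. For $|\delta|\le\beta\Lambda^{-q}$, Lemma 2 bounds the modulus by $2^q$. Hence $|\bar m|\le2^q$ on the convex domain $\Omega$ of points at distance less than $(1-\rho)\beta\Lambda^{-q}$ from $[0,\rho]$.

We finish by interpolation, as in Barvinok (2016). Let $\psi$ map the unit disc conformally onto $\Omega$ with $\psi(0)=0$, and let $\omega=\psi^{-1}(\rho)$. The Taylor coefficients $b_j$ of $\bar m\circ\psi$ satisfy $|b_j|\le2^q$, so

$$\Big|\bar m(\rho)-\sum_{j\le\ell}b_j\omega^j\Big|\le\frac{2^q|\omega|^{\ell+1}}{1-|\omega|}.$$

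Since $\psi(0)=0$, the truncated sum is a fixed linear combination of the first $\ell+1$ coefficients of $\bar m$. Take real parts and choose $\ell$ large. ∎

### A.3 Gluing the local functions

Fix $\Psi$ and $Y$ from Lemma 1, and $\rho\in(0,1)$ with $(1-\rho)\max_{[0,1]^q}\Psi\le\varepsilon$. The remaining constants will be chosen in the order $\ell,\eta,K,\zeta,c,r_0$.

For $v\in W$ let $y(v)=(\mathbf 1[v\in R_k])_{k\in[M]}$. For $J\subseteq[M]$ and $y\in\{0,1\}^J$, define the cell $W_{J,y}=\{v:y(v)|_J=y\}$. Given $K$ and $\zeta\le1/2$, call the sets $R_k$ *balanced* if

$$\Big|\frac{|W_{J,y}|}{r\pi(y)}-1\Big|\le\zeta\qquad\text{for all }|J|\le K\text{ and all }y.$$

For $x\in\mathbb R^W$ put $\hat x_A=\frac1r\sum_vx_v\chi_A(y(v))$, and

$$f_J(y)=\sum_{A\subseteq J}\hat x_A\chi_A(y)=\frac1{r\pi(y)}\sum_{v\in W_{J,y}}x_v.\tag{3}$$

The second equality uses $\sum_{A\subseteq J}\chi_A(y)\chi_A(y')=\mathbf 1[y=y']/\pi(y)$. For balanced sets, $x\in[0,1]^W$ and $|J|\le K$, we have

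$$0\le f_J\le2,\qquad\sum_{A\subseteq J}\hat x_A^2\le4.\tag{4}$$

Let $Y^1,\dots,Y^M$ be independent copies of $Y$, and let $Y_a=(Y_a^k)_k$, restricted to the relevant indices. Define the following polynomials in $x$:

$$G_J=\mathbb E\,\Psi\big(f_J(Y_1),\dots,f_J(Y_q)\big),\qquad\Gamma_B=\sum_{I\subseteq B}(-1)^{|B\setminus I|}G_I,\qquad\bar G_J=\sum_{B\subseteq J}\rho^{|B|}\Gamma_B.$$

Thus $\bar G_J$ is the mean of $G_I$ over a $\rho$-random $I\subseteq J$.

Write $\partial_u=r\,\partial/\partial x_u$, and let $\Psi_{ab}$ denote the mixed partial derivatives of $\Psi$. By (3), multilinearity and pairwise independence,

$$\partial_u\partial_vG_I=\sum_{a\ne b}\mathbb E\Big[\Psi_{ab}\big(f_I(Y_1),\dots,f_I(Y_q)\big)\ \Big|\ Y_a=y(u),\ Y_b=y(v)\Big].\tag{5}$$

The conditioning on indices outside $I$ has no effect, because the $Y^k$ are independent.

**Lemma 4.** *There are $\ell,\eta,K$, with $\ell\le K$ and depending only on $p,\Psi,Y,\rho,\varepsilon$, such that the following holds for all balanced sets. For $x\in[0,1]^W$, let $J(x)$ be the union of all $A$ with $|A|\le\ell$ and $|\hat x_A|\ge\eta$. Then $|J(x)|<K$. Moreover, there is a smooth $H:\mathbb R^W\to\mathbb R$ such that for all $x\in[0,1]^W$, all $J\supseteq J(x)$ with $|J|\le K$, and all $u,v$,*

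$$|(H-\bar G_J)(x)|\le2\varepsilon,\qquad|\partial_u\partial_v(H-\bar G_J)(x)|\le2\varepsilon.$$

*Proof. Step 1: truncation.* Fix $x\in[0,1]^W$ and $|J|\le K$. Expand $\Psi$ into monomials. By (4), the map $I\mapsto G_I(x)$ on $2^J$ is a linear combination of admissible functions.

The same holds for $I\mapsto\partial_u\partial_vG_I(x)$. Indeed, $\Psi_{ab}$ does not depend on arguments $a$ and $b$. Under the conditioning in (5), the $Y^k$ remain independent, and their other coordinates remain Bernoulli$(p)$ by 3-wise independence.

In both cases the sum of the absolute coefficients is bounded in terms of $\Psi$ alone. Lemma 3 therefore supplies $\ell$ and $\tau_0,\dots,\tau_\ell$, *independent of $K$*, such that

$$H_J=\sum_{B\subseteq J,\ |B|\le\ell}\tau_{|B|}\Gamma_B$$

is within $\varepsilon$ of $\bar G_J$ at $x$, both in value and under every $\partial_u\partial_v$.

*Step 2: definition of $H$.* Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For $\eta\in(0,1]$ put

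$$w_B=\prod_{k\in B}\Big(1-\prod_{A:\ k\in A\subseteq B}\vartheta(\hat x_A/\eta)\Big),\qquad H=\sum_{B\subseteq[M],\ |B|\le\ell}\tau_{|B|}\,w_B\,\Gamma_B.$$

Let $N=\lfloor4/\eta^2\rfloor$ and $K=\ell(N+1)$. If $N+1$ sets $A$ of size at most $\ell$ had $|\hat x_A|\ge\eta$, their union would violate (4). Hence $|J(x)|\le\ell N<K$.

Now let $J\supseteq J(x)$ with $|J|\le K$. If $|B|\le\ell$ and $B\not\subseteq J$, the factor of $w_B$ belonging to an index outside $J$ vanishes near $x$. So in a neighborhood of $x$,

$$H_J-H=\sum_{B\subseteq J,\ |B|\le\ell}\tau_{|B|}(1-w_B)\Gamma_B.\tag{6}$$

*Step 3: the error of gluing.* We show that (6) and its derivatives $\partial_u\partial_v$ are $O(\eta)$ at $x$. Implied constants may depend on $p,\Psi,\ell$ and the $\tau_j$, but not on $\eta,K,M$ or $r$.

Expanding $\Psi$ and (3) writes $\Gamma_B$ as a sum of monomials $\prod_{a\in X}\hat x_{A_a}$, indexed by $X\subseteq[q]$ and tuples with $\bigcup_{a\in X}A_a=B$. The coefficient of such a monomial is a coefficient of $\Psi$ times $\mathbb E\prod_{a\in X}\chi_{A_a}(Y_a)$, and so is $O(1)$. By 4-wise independence it vanishes unless *each index of $B$ lies in at least five of the $A_a$*.

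If every $k\in B$ lies in some $A\subseteq B$ with $|\hat x_A|>2\eta$, then $1-w_B$ vanishes near $x$. For each other $B$, fix $k\in B$ such that $|\hat x_A|\le2\eta$ whenever $k\in A\subseteq B$.

Apply the product rule to $(1-w_B)\prod_{a\in X}\hat x_{A_a}$. In each of the $O(1)$ resulting terms, $i$ derivatives fall on $1-w_B$ and $j$ fall on distinct linear factors, with $i+j\le2$. The former contribute $O(\eta^{-i})$ and the latter $O(1)$. At least $5-j$ undifferentiated factors have $k\in A_a$, and we bound $3-j$ of them by $2\eta$. The term is therefore at most $O(\eta^{3-i-j})=O(\eta)$ times the absolute value of the product of the remaining factors.

Exactly three factors have been removed, so the remaining sets form a double cover whose union is still $B$. This cover determines $B$, and hence determines the removed sets up to $2^{3\ell}$ choices. There are $O(1)$ choices for $X$ and for the removed positions. Summing over all $B$ and all monomials, Lemma 2 and (4) bound the total by $O(\eta)\,\beta^{-\ell}2^q=O(\eta)$.

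Choose $\eta$ so that this is at most $\varepsilon$, and combine with Step 1. ∎

### A.4 Proof of Theorem 4

We prove the theorem with $21\varepsilon$ in place of $\varepsilon$, which suffices. Choose $\zeta\le\eta/2$ with $\zeta\max\phi\le\varepsilon$. Take it so small that changing all arguments by at most $\zeta$ within $[0,2]^q$ changes $\Psi$ by at most $\varepsilon$, and each $\Psi_{ab}$ by at most $\varepsilon/q^2$.

By Hoeffding's inequality, the $R_k$ fail to be balanced with probability at most

$$(M+1)^K\,2^{K+1}\exp\big(-2r\zeta^2\min(p,1-p)^{2K}\big).$$

This is below $1/2$ for small $c$ and large $r$. Assume from now on that they are balanced. For $x\in[0,1]^W$ and $|I|\le K$, let $\mu_I(y)\in[0,1]$ be the average of $x$ over $W_{I,y}$. Then $|f_I-\mu_I|\le\zeta$.

*Submodularity.* We have $\Psi_{ab}\le0$ on $[0,1]^q$, so (5) gives $\partial_u\partial_vG_I\le\varepsilon$. By Lemma 4, $\partial_u\partial_vH\le3\varepsilon$ on the whole cube. Since $\partial_u\partial_v[\hat x_\emptyset(1-\hat x_\emptyset)]=-2$, the function

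$$F_0=r\big(H+2\varepsilon\,\hat x_\emptyset(1-\hat x_\emptyset)\big)$$

has negative mixed derivatives on the cube. Integrating over two-dimensional faces shows that its restriction to indicator vectors is submodular. For every $J$ allowed in Lemma 4,

$$|F_0/r-\bar G_J|\le3\varepsilon.\tag{7}$$

*Planted sets.* Let $x=\mathbf 1_{R_k}$ and $J=J(x)\cup\{k\}$. If $k\in I\subseteq J$, then $\mu_I(y)=y_k$, so $G_I\le\mathbb E\Psi(Y)+\varepsilon\le2\varepsilon$. The sets $I\not\ni k$ have total probability $1-\rho$ and satisfy $G_I\le\max_{[0,1]^q}\Psi+\varepsilon$. Hence $\bar G_J\le3\varepsilon$, and $F_0(R_k)\le6\varepsilon r$.

For $S=\emptyset$ or $S=W$, the function $\mu_I$ is identically $0$ or $1$. Thus $|G_I|\le\varepsilon$ and $|F_0(S)|\le4\varepsilon r$.

*A lower bound on all sets.* Define

$$\Phi_I(S)=\sum_y|W_{I,y}|\ \phi\Big(\frac{|S\cap W_{I,y}|}{|W_{I,y}|}\Big)\ \ge0.$$

Each $Y_a$ has law $\pi$, so parts (b) and (a) of Lemma 1 give

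$$G_I(\mathbf 1_S)\ \ge\ \sum_y\pi(y)g(\mu_I(y))-\varepsilon\ \ge\ \Phi_I(S)/r-3\varepsilon.$$

By (7),

$$F_0(S)\ge\min_{|I|\le K}\Phi_I(S)-6\varepsilon r.\tag{8}$$

*Typical sets.* Let $x=\mathbf 1_S$ for a uniform set $S$ of size $m$, and let $1\le|A|\le\ell$. For the all-ones vector, balance gives $|f_A-1|\le\zeta$, and so $|\hat{\mathbf 1}_A|\le\zeta$ by Parseval's identity. Hence $|\mathbb E\hat x_A|\le\eta/2$. Hoeffding's inequality for sampling without replacement yields

$$\Pr[J(x)\ne\emptyset]\le2(M+1)^\ell\exp\big(-r\eta^2/(8\Lambda^{2\ell})\big)\le e^{-cr}$$

for small $c$ and large $r$. When $J(x)=\emptyset$, we apply (7) with $\bar G_\emptyset=g(m/r)$ and get $|F_0(S)-r\phi(m/r)|\le4\varepsilon r$.

*Normalization.* Subtract from $F_0$ the affine function of $|S|$ that agrees with it at $\emptyset$ and $W$, and call the result $F_1$. This changes values by at most $4\varepsilon r$, so $F_1\ge-10\varepsilon r$.

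By the min-max theorem of Edmonds (1970), some $s\in B(F_1)$ satisfies $\sum_v\min(s_v,0)=\min F_1$. As $s(W)=0$, we have $|s(S)|\le10\varepsilon r$ for all $S$. Then $F=F_1-s$ is an interaction with $|F-F_0|\le14\varepsilon r$. This proves claims 1 and 2.

*The partition function.* We use the standard bounds

$$\frac{e^{-N\,\mathrm{kl}(m/N\|p)}}{N+1}\le\Pr[\mathrm{Bin}(N,p)=m]\le e^{-N\,\mathrm{kl}(m/N\|p)}.$$

Applying the upper bound in each cell gives $\mathbb E_\pi e^{-\Phi_I}\le(r+1)^{2^K}e^{-\Delta r}$. By (8), for small $c$ and large $r$,

$$\mathbb E_\pi e^{-F}\le(M+1)^K(r+1)^{2^K}e^{(20\varepsilon-\Delta)r}\le e^{(21\varepsilon-\Delta)r}.$$

For the other direction, take $m/r$ nearest to a minimizer in the definition of $\Delta$. At least half of the sets of size $m$ have $F\le r\phi(m/r)+18\varepsilon r$. For large $r$, these sets alone contribute at least $e^{-(\Delta+21\varepsilon)r}$. This proves claim 3. ∎

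## B Proofs for Section 3

*Proof of Theorem 3.* Apply Theorem 4 with accuracy $\varepsilon/2$. Call its exponent $c'$, and put $c=c'/2$ and $M=\lfloor e^{c'r}\rfloor$. Draw $R_1,\dots,R_M\subseteq V$ independently from $\pi$. The blocks are independent, so with probability at least $2^{-n/r}$ the conclusion of Theorem 4 holds in all of them.

For $Q\in\mathcal Q$ let $T_Q=\{S:Q(S)\ge e^{\varepsilon n/2}\pi(S)\}$. Then $\pi(T_Q)\le e^{-\varepsilon n/2}$. For large $r$, the probability that some $T_Q$ contains all the $R_k$ is at most

$$2^{ne^{cr}}e^{-\varepsilon nM/2}<2^{-n}.$$

Hence there is an outcome in which every block succeeds and no $T_Q$ contains all the $R_k$.

Let $F$ be the sum of the block interactions, let $Z=\mathbb E_\pi e^{-F}$, and define $P$ by (2). Then $D_\infty(P\|\pi)=-\log Z$ is within $\varepsilon n/2$ of $\Delta n$. For each $Q$ there is a planted set $R\notin T_Q$, and it satisfies

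$$P(R)\ge\pi(R)e^{-\varepsilon n/2}/Z,\qquad Q(R)\le\pi(R)e^{\varepsilon n/2}.\tag{9}$$

Therefore $D_\infty(P\|Q)\ge-\log Z-\varepsilon n$. ∎

*Proof of Theorem 2.* Use the same construction with $\phi=h$ and $p=1/2$. Then (9) gives $P(R)\ge e^{-\varepsilon n}$ and $Q(R)\le2^{-n}e^{\varepsilon n/2}$. Keeping only the term of $R$ in the divergence,

$$D_\alpha(P\|Q)\ge\frac\alpha{\alpha-1}\log P(R)-\log Q(R)\ge n\log2-\frac{\alpha}{\alpha-1}\cdot\frac{3\varepsilon n}2.$$

Rescaling $\varepsilon$ completes the proof. ∎

## C Proofs for Section 5

The next lemma is a version of the induction of Razborov (1992) that avoids complements.

**Lemma 5.** *Let $F$ be submodular on $2^W$ with $\sum_Se^{-F(S)}\le1$. If $R_1,\dots,R_k$ cut $W$ into $m$ non-empty cells, then*

$$m\log2\le\tfrac12\big(F(\emptyset)+F(W)\big)+\sum_{i=1}^kF(R_i).$$

*Proof.* Let $\nu_i(v)$ count the sets among $R_1,\dots,R_i$ that contain $v$. Give each cell of these $i$ sets an independent fair bit, and let $b_i(v)$ be the bit of the cell of $v$. Put

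$$X_{i,j}=\{v:\nu_i(v)+b_i(v)>j\},\qquad e_i=\sum_{j=0}^i\mathbb EF(X_{i,j}).$$

Then $e_0=\frac12(F(\emptyset)+F(W))$.

Uncrossing $X_{i,0},\dots,X_{i,i},R_{i+1}$ produces the sets $\{v:\nu_{i+1}(v)+b_i(v)>j\}$ for $0\le j\le i+1$. The $j$-th of these is random only on the new cells with $\nu_{i+1}=j$. Such cells lie in distinct old cells, because the two parts of an old cell have different values of $\nu_{i+1}$. Their bits are therefore independent, and the set has the law of $X_{i+1,j}$. By (1), $e_{i+1}\le e_i+F(R_{i+1})$.

Finally, Gibbs' inequality shows that $\mathbb EF(X)$ is at least the entropy of $X$, for every random set $X$. The entropies of $X_{k,0},\dots,X_{k,k}$ sum to $m\log2$, so $e_k\ge m\log2$. ∎

*Proof of Theorem 5.* Let $F=-\log P\ge0$, and let $t=2cn/\log n$ for a small constant $c$. Call $S$ *heavy* if $F(S)\le t$. We construct $Q'$, described by $O(n\log n)$ bits, with $Q'(S)\ge2^{-n}e^t$ on all heavy sets. Its equal mixture $Q$ with the uniform distribution then has $P(S)/Q(S)\le2^{n+1}e^{-t}$ on heavy and non-heavy sets alike. For large $n$ this proves the theorem.

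If there is no heavy set, let $Q'$ be uniform. Otherwise fix a heavy set $S_0$. If all heavy sets lie within Hamming distance $n/4$ of $S_0$, let $Q'$ flip each bit of $S_0$ with probability $1/4$. Heavy sets then have probability at least $e^{-nh(1/4)}$, which suffices.

In the remaining case there is a heavy $S_1$ such that $W=S_0\triangle S_1$ has more than $n/4$ elements. Let $A=S_0\cap S_1$, and define $F'(X)=F(A\cup X)$ for $X\subseteq W$. Submodularity gives $F'(\emptyset)+F'(W)\le2t$. For heavy $R$, two more applications and $F\ge0$ give

$$F'(R\cap W)\le F(R\cup A)+F(A\cup W)\le F(R)+F(A)+F(A\cup W)\le3t.$$

Start with the partition $\{W\}$. As long as some heavy $R$ satisfies

$$\sum_{\text{cells }C}|C|\,h\big(|R\cap C|/|C|\big)>\tfrac12|W|\log2,$$

split every cell by $R$. A step lowers $\sum_C|C|\log|C|$ by exactly the left-hand side, so there are at most $2\log_2n$ steps. By Lemma 5 applied to $F'$, the final number $m$ of cells satisfies $m\log2\le(1+6\log_2n)t$. Thus $m=O(cn)$.

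Define the distribution

$$Q'(S)=2^{-(n-|W|)}\prod_C\Big[(|C|+1)\binom{|C|}{|S\cap C|}\Big]^{-1}.$$

For heavy $S$, the stopping rule and concavity of the logarithm give

$$-\log Q'(S)\le n\log2-\tfrac12|W|\log2+m\log(1+n/m)\le n\log2-n/20$$

when $c$ is small enough. This is at most $n\log2-t$. The distribution $Q'$ is determined by $W$ and its partition, which take $O(n\log n)$ bits. ∎
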